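\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\title{On the exact stability threshold for sparse recovery in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Ab}{{\bf A}}
\newcommand{\ab}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\cb}{{\bf c}}
\newcommand{\fb}{{\bf f}}
\newcommand{\gb}{{\bf g}}
\newcommand{\hb}{{\bf h}}
\newcommand{\nb}{{\bf n}}
\newcommand{\pb}{{\bf p}}
\newcommand{\sbb}{{\bf s}}
\newcommand{\ub}{{\bf u}}
\newcommand{\wb}{{\bf w}}
\newcommand{\xb}{{\bf x}}
\newcommand{\yb}{{\bf y}}
\newcommand{\zb}{{\bf z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\sm}[1]{\sigma_{\min}^{(#1)}}
\newcommand{\no}[1]{\|#1\|_1}
\newcommand{\nt}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
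\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Let a signal be a noisy combination of $k$ atoms of an overcomplete dictionary $\Ab$, and let $\sm{2k}$ be the least singular value over all choices of $2k$ atoms. Babaie-Zadeh and Jutten have shown that exhaustive search recovers the coefficients stably whenever $\sm{2k}>0$. Minimizing the $\ell^1$ norm does so in polynomial time if $\sm{2k}/\|\Ab\|>\sqrt2-1$, or if the restricted isometry constant satisfies $\delta_{2k}<1/\sqrt2$. For that method, neither constant can be improved.

In this paper, we ask where the limit lies for {\em all} polynomial-time methods. We define a constant $\sigma_*$ by a scalar variational formula, show that $1/6<\sigma_*\le1/\sqrt8<\sqrt2-1$, and give a deterministic polynomial-time algorithm that stably recovers every $k$-sparse vector over every dictionary whose ratio $\sm{2k}/\|\Ab\|$ exceeds $\sigma_*$ by a fixed margin. We then show that $\sigma_*$ cannot be lowered, assuming that non-Gaussian component analysis is hard with a nearly linear number of samples. Finally, without any hypothesis and for dictionaries of arbitrary norm, we prove that polynomial-time recovery extends to $\delta_{2k}\le\delta_0$ for an absolute constant $\delta_0>1/\sqrt2$. In summary, {\em the limit of $\ell^1$ minimization is not the limit of efficient sparse recovery, even in the worst case}.
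\end{abstract}

\begin{IEEEkeywords}
Sparse recovery, overcomplete dictionaries, restricted isometry property, computational thresholds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{et} $\Ab$ be a real $n\times m$ dictionary with $m>n$, and suppose that we observe
\[
\xb=\Ab\sbb_0+\nb,\qquad \|\sbb_0\|_0\le k,\quad \nt{\nb}\le\eps .
\]
Here $2k\le n$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We wish to estimate $\sbb_0$. Three things may be asked about this problem:
\begin{enumerate}
\item {\bf Information:} How well conditioned must $\Ab$ be for $\xb$ to determine $\sbb_0$ stably?
\item {\bf Convex relaxation:} How well conditioned must it be for $\ell^1$ minimization to find $\sbb_0$?
\item {\bf Computation:} How well conditioned must it be for {\em some} polynomial-time algorithm to find $\sbb_0$?
\end{enumerate}

The first two have sharp answers, which are far apart. This paper is about the third. Section~\ref{sec:problem} recalls the known answers and describes our contribution. The main theorem is given in Section~\ref{sec:main}, and its converse in Section~\ref{sec:converse}. Section~\ref{sec:rip} treats dictionaries of arbitrary norm.

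\section{Problem statement}\label{sec:problem}
\subsection{Stability against noise?}
Let $\sm{2k}$ be the least singular value among the submatrices made of $2k$ columns of $\Ab$. It is positive exactly when all $k$-sparse representations are unique. Stability was proved under a coherence condition in \cite{DET}, and on the whole uniqueness range in \cite{BJ}. We use the latter result in the following form, which is what its proof gives.

\medskip
\begin{theorem}[Stability \cite{BJ}]\label{th:BJ}\em
Every $k$-sparse $\hat\sbb$ satisfies $\nt{\hat\sbb-\sbb_0}\le(\nt{\xb-\Ab\hat\sbb}+\eps)/\sm{2k}$.
\end{theorem}
\medskip

The difficulty is thus to {\em find} a sparse vector with a small residual. By an {\em efficient decoder} for a class of pairs $(\Ab,k)$ we mean an algorithm which receives $\Ab,k,\xb$ and an integer $J$, runs in time polynomial in $m$ and $J$, and returns a $k$-sparse $\hat\sbb$ with
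\begin{equation}\label{eq:goal}
\nt{\hat\sbb-\sbb_0}\le C\,\frac{\eps+2^{-J}\nt{\xb}}{\sm{2k}}
\end{equation}
for all $\sbb_0$ and $\nb$. The constant $C$ may depend only on the class. We work in real arithmetic, and count eigendecomposition and convex minimization as polynomial-time operations.

\subsection{How far does $\ell^1$ minimization go?}
We call $\sm{2k}/\|\Ab\|$ the {\em stability ratio} of $(\Ab,k)$. The restricted isometry constant $\delta_{2k}$ \cite{CT} is the least $\delta$ such that $|\nt{\Ab\zb}^2-\nt{\zb}^2|\le\delta\nt{\zb}^2$ for all $2k$-sparse $\zb$. A long series of sufficient conditions, including \cite{CT,Candes,FL}, ended with the following result.

\medskip
\begin{theorem}[Limit of $\ell^1$ minimization \cite{CZ,DG}]\label{th:l1}\em
Minimizing the $\ell^1$ norm stably recovers all $k$-sparse vectors if $\delta_{2k}<1/\sqrt2$, and hence, by rescaling, if the stability ratio exceeds $\sqrt2-1$. It can fail, even without noise, arbitrarily close to both bounds.
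\end{theorem}
\medskip

{\bf Remark.\ } Sufficiency is due to Cai and Zhang \cite{CZ}. The counterexamples are due to Davies and Gribonval \cite{DG}. They have orthonormal rows, and \cite{DG} shows that iteratively reweighted $\ell^1$ minimization meets the same barrier.

\subsection{Can another algorithm go further?}
The motivation given in \cite{BJ} was that methods which attack the $\ell^0$ norm directly, such as SL0 \cite{SL0}, might reach representations that $\ell^1$ minimization misses. Gains over $\ell^1$ are known for random dictionaries with random coefficients \cite{KXAH}, and for designs with a few outlying eigenvalues \cite{KKMR}. Global $\ell^p$ minimization with $p<1$ has better guarantees \cite{FL,DG}, but it is not known to be tractable. To our knowledge, no polynomial-time algorithm has been shown to pass either bound of Theorem~\ref{th:l1} for all dictionaries.

In the other direction, the unrestricted problem is NP-hard \cite{Nat}, and there are conditional lower bounds for large restricted condition numbers \cite{GVV,LMW}. These do not locate a threshold.

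\subsection{Our contribution}
We define a constant $\sigma_*<\sqrt2-1$, and construct an efficient decoder for stability ratios above it (Theorem~\ref{th:main}). Under a hardness hypothesis from high-dimensional statistics, none exists below it (Theorem~\ref{th:converse}). We also pass the barrier $\delta_{2k}=1/\sqrt2$ (Theorem~\ref{th:rip}). Only Theorem~\ref{th:converse} is conditional.

Several tools are borrowed. Refining a partition until a potential stops moving is the method of regularity lemmas \cite{FK}. The alternative between enumerating a few eigenvectors and rounding a weakly correlated solution comes from approximation algorithms \cite{ABS,BRS}. Hiding a vector in a random subspace is a known source of hard instances \cite{BKW,MW}. The first step of Lemma~\ref{lem:rigid} is the argument of \cite{CZ} in probabilistic form.

\section{The main theorem}\label{sec:main}
Two pieces of notation are needed. Throughout, $G$ is a standard Gaussian variable independent of everything else.

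\begin{itemize}
\item Let $\tail(\zb)$ be the distance from $\zb$ to the set of $2k$-sparse vectors, and let $\Phi_\tau(\zb)=\sum_i\min(z_i^2,\tau^2)$. Then
\begin{equation}\label{eq:tail}
\tail(\zb)^2=\max_{\tau\ge0}\,\{\Phi_\tau(\zb)-2k\tau^2\},
\end{equation}
with the maximum attained at the $2k$-th largest $|z_i|$. Likewise, for a random variable $Z$, put
\[
L(Z,\alpha)=\sup_{\tau\ge0}\,\{\E\min(Z^2,\tau^2)-\alpha\tau^2\}.
\]
This is the energy left in $Z$ after its largest values, of total probability $\alpha$, are removed.

\item A {\em scalar model} is a pair $(X,W)$ of random variables with finitely many values, such that $X$ is not a function of $W$. Put $H=X-\E[X|W]$, $V=\E[H^2|W]$, and
\[
Z_\theta=H\cos\theta+\sqrt V\,G\sin\theta .
\]
Taking the supremum over all scalar models, define
\begin{equation}\label{eq:star}
\sigma_*^2=\sup_{(X,W)}\ \min_\theta\ \frac{L\big(Z_\theta,\,2\Pr(X\ne0)\big)}{\E V}.
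\end{equation}
\end{itemize}

\medskip
\begin{theorem}[Recovery above $\sigma_*$]\label{th:main}\em
(a) For every fixed $\sigma>\sigma_*$, there is a deterministic efficient decoder for the class of all $(\Ab,k)$ with stability ratio at least $\sigma$.

(b) We have $1/6<\sigma_*\le1/\sqrt8$.
\end{theorem}
\medskip

{\bf Remark 1.\ } In (\ref{eq:star}), $X$ stands for an entry of $\sbb_0$, $W$ for what the decoder has learned about that entry, and $H$ for the remaining error. The error vector lies in the kernel of $\Ab$. A spectral method detects it, unless the kernel contains many other directions with the same variance profile. In that case the kernel also contains a vector distributed like $Z_\theta$, and above $\sigma_*$ such a vector is too nearly sparse to be there.

\medskip
{\bf Remark 2.\ } The decoder does not need to know $\eps$, and the degree of its running time does not depend on $\sigma$. Its constant factors are very large, so we do not propose it as a practical method.
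\medskip

The proof uses three lemmas. The first reduces decoding to finding a rough estimate.

\medskip
\begin{lemma}\label{lem:half}\em
Suppose that $\nt{\Ab\zb}\le\frac52\nt{\zb}$ for all $2k$-sparse $\zb$, and let $C_0\ge12$. Suppose that a polynomial-time procedure, given any $k$-sparse $\cb$ with $R=\nt{\xb-\Ab\cb}>C_0\eps$, lists vectors one of which is within $R/12$ of $\sbb_0$. Then there is an efficient decoder.
\end{lemma}
\medskip

\begin{IEEEproof}
Keep the $k$ largest entries of each listed vector. This at most doubles its distance to $\sbb_0$, so one of the results has residual at most $\frac5{12}R+\eps\le R/2$. Start from $\cb=0$ and repeat $J$ times, always retaining the $k$-sparse vector of least residual. The final residual is at most $\max(C_0\eps,2^{-J}\nt{\xb})$, and Theorem~\ref{th:BJ} gives (\ref{eq:goal}).
\end{IEEEproof}

\medskip
\begin{lemma}\label{lem:gauss}\em
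Let $\zb$ be a Gaussian vector, not necessarily centered, with $\E\nt{\zb}^2=k$ and covariance of norm at most $k/r$, where $r$ exceeds an absolute constant. Suppose that
\[
\E\,\Phi_\tau(\zb)\le2k\tau^2+\Lambda k\qquad(0<\tau\le1).
\]
Then, with positive probability, $\zb\neq0$ and $\tail(\zb)^2\le(\Lambda+O(r^{-1/4}))\nt{\zb}^2$.
\end{lemma}
\medskip

\begin{IEEEproof}
We may assume $\Lambda\le1$. The functions $\nt{\zb}$ and $\sqrt{\Phi_\tau(\zb)}$ are $1$-Lipschitz, so the Gaussian Poincar\'e inequality bounds their variances by $k/r$. Let $N=\lceil r^{1/4}\rceil$ and take $\tau^2\in\{1/N,2/N,\dots,1\}$. By Chebyshev's inequality, these $N+1$ functions are all within $r^{-1/4}\sqrt k$ of their means with probability at least $1-(N+1)r^{-1/2}>0$.

On this event, $\nt{\zb}^2=k+O(r^{-1/4}k)$, and $\Phi_\tau(\zb)\le\E\Phi_\tau(\zb)+O(r^{-1/4}k)$ on the grid. The maximizer in (\ref{eq:tail}) satisfies $\tau^2\le\nt{\zb}^2/(2k)\le1$. Rounding it up to the grid costs at most $2k/N$.
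\end{IEEEproof}
\medskip

The next lemma is the heart of the algorithm. It finds a direction correlated with the unknown error.

\medskip
\begin{lemma}\label{lem:dir}\em
For every $\sigma'>\sigma_*$ there are $\eta\in(0,1)$ and a polynomial-time procedure with the following property. Its input is $k$, a vector $\cb$, and a subspace $K\subset\R^m$ such that
\begin{equation}\label{eq:spread}
\tail(\zb)\ge\sigma'\nt{\zb}\qquad(\zb\in K).
\end{equation}
Its output is a list of unit vectors, of length bounded in terms of $\sigma'$. Whenever $\sbb$ is $k$-sparse and $\hb\in K$ satisfies
\[
\nt{\hb}^2=k,\qquad \nt{\sbb-\cb-\hb}\le\eta\sqrt k,
\]
some listed $\ub$ has $|\ip{\ub}{\hb}|>\eta\sqrt k$.
\end{lemma}
\medskip

\begin{IEEEproof}
We choose $\kappa>0$ small in terms of $\sigma'$, put $r=\lceil\kappa^{-2}\rceil$, and then choose $\eta$ small in terms of $\kappa$. All constants in $O(\cdot)$ are absolute. If $\dim K<r$, an orthonormal basis of $K$ is a suitable list, so assume $\dim K\ge r$. With $\Pi$ the orthogonal projector on $K$, let
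\[
\mathcal C=\{\Sigma:\ 0\preceq\Sigma\preceq(k/r)\Pi,\ \operatorname{tr}\Sigma=k\}.
\]
For $D\in\R^m$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the quadratic form $\sum_iD_iz_i^2$ on $K$. Then
\begin{equation}\label{eq:fan}
\max_{\Sigma\in\mathcal C}\sum_iD_i\Sigma_{ii}=\frac kr\sum_{j\le r}\lambda_j\ge k\lambda_r .
\end{equation}

{\em Step 1: the list.} Divide the indices into $\Omega_0$, $\Omega$ and $\Omega_\infty$, according as $|c_i|<\kappa$, $\kappa\le|c_i|\le1/\kappa$, or $|c_i|>1/\kappa$. We build a tree of partitions of $\Omega$, of depth $\lceil\kappa^{-4}\rceil$. The root groups the indices by the value of $\lfloor c_i/\kappa^2\rfloor$.

A partition $\cP$ has one child for each pair $(\Omega',\hat v)$, where $\Omega'$ is a union of cells and $\hat v:\Omega'\to\kappa^3\mathbb Z\cap[0,1/\kappa]$ is constant on cells. To form it, find $D\in[-1,1]^m$, supported on $\Omega'$, which maximizes to within $\kappa k$ the concave function
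\begin{equation}\label{eq:dual}
\sum_{i\in\Omega'}D_i\hat v_i-\max_{\Sigma\in\mathcal C}\sum_iD_i\Sigma_{ii}.
\end{equation}
Then split the cells of $\cP$ by the value of $\lfloor D_i/\kappa\rfloor$.

The list consists of $\cb_{\Omega_0}$ (if nonzero), the indicators of all cells in the tree, and $r$ leading orthonormal eigenvectors for each $D$, all normalized. Its length is bounded in terms of $\kappa$. Suppose, for a contradiction, that $|\ip{\ub}{\hb}|\le\eta\sqrt k$ for every listed $\ub$.

Let $S$ be the support of $\sbb$. Since $\nt{\cb_{S^c}}\le2\sqrt k$,
\begin{equation}\label{eq:sizes}
|\Omega|\le5k/\kappa^2,\qquad|\Omega_\infty\setminus S|\le4\kappa^2k .
\end{equation}
Also $\nt{\cb_{\Omega_0}}\le3\sqrt k$ and $\nt{\sbb_{\Omega_0}}\le5\sqrt k$. As $\nt{\cb_{\Omega_0\cap S}}\le\kappa\sqrt k$, we get $|\ip{\sbb}{\cb_{\Omega_0}}|\le5\kappa k$. Because $\cb_{\Omega_0}$ is listed,
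\[
\nt{\cb_{\Omega_0}}^2\le\ip{\sbb-\hb}{\cb_{\Omega_0}}+3\eta k\le5\kappa k+6\eta k .
\]
Consequently,
\begin{equation}\label{eq:small}
\nt{\hb_{\Omega_0\setminus S}}^2=O(\kappa k).
\end{equation}

{\em Step 2: matching the variances.} For a partition $\cP$, let $v_i$ be the average of $h_j^2$ over the cell of $i$, and let $\Omega'=\{i\in\Omega:v_i\le1/\kappa\}$. Note that $|\Omega\setminus\Omega'|\le\kappa k$. We claim that for some $\cP$ in the tree and some $\Sigma\in\mathcal C$,
\begin{equation}\label{eq:match}
\sum_{i\in\Omega'}|\Sigma_{ii}-v_i|\le20\kappa k .
\end{equation}

Suppose that no $\Sigma$ works for $\cP$. Pass to the child given by this $\Omega'$ and by $v$ rounded down to the grid. The total rounding error is at most $5\kappa k$ by (\ref{eq:sizes}). By the minimax theorem, the maximum of (\ref{eq:dual}) equals $\min_\Sigma\sum_{\Omega'}|\Sigma_{ii}-\hat v_i|$, which exceeds $15\kappa k$. With (\ref{eq:fan}), this gives
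\[
\textstyle\sum_{\Omega'}D_iv_i\ge k\lambda_r+9\kappa k .
\]
On the other hand, $\hb\in K$ and the leading eigenvectors are listed, so
\[
\textstyle\sum_iD_ih_i^2\le k\lambda_r+2r\eta^2k\le k\lambda_r+\kappa k .
\]
Let $v'$ be the cell averages of $h_i^2$ for the child. Since $D$ varies by less than $\kappa$ on each new cell, replacing $h_i^2$ by $v'_i$ changes the last sum by at most $\kappa k$. Hence $\sum_{\Omega'}|v_i-v_i'|\ge7\kappa k$. By the Cauchy--Schwarz inequality,
\[
\textstyle\sum_{\Omega'}(\sqrt{v_i}-\sqrt{v'_i})^2\ge(7\kappa k)^2/(4k)\ge12\kappa^2k .
\]
On each old cell, $v$ is constant and has the same sum as $v'$. So, summing over such a cell with $v>0$,
\[
\sum(\sqrt{v_i}-\sqrt{v_i'})=\sum\frac{(\sqrt{v_i}-\sqrt{v'_i})^2}{2\sqrt{v_i}} .
\]
Thus the nonnegative potential $\sum_\Omega\sqrt{v_i}$ drops by at least $6\kappa^{5/2}k$. It starts at no more than $\sqrt{|\Omega|k}\le3k/\kappa$, so this happens fewer than $\kappa^{-4}$ times. The claim follows. Fix such $\cP$ and $\Sigma$.

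{\em Step 3: a scalar model.} Let $U=(S\cup\Omega\cup\Omega_\infty)\setminus\Omega'$. Define $\tilde h_i$ to be $s_i$ minus its cell average for $i\in\Omega'$, to be $h_i$ for $i\in U$, and to be zero otherwise. On $\Omega'$, the vector $\cb$ is within $\kappa^2\sqrt{|\Omega|}\le3\kappa\sqrt k$ of its cell averages. The vector of cell averages of $\hb$ has squared norm at most $|\cP|\eta^2k\le\kappa k$, because the cells are listed. Together with (\ref{eq:small}), these facts give
\begin{equation}\label{eq:close}
\sum_{i\in\Omega'}(\sqrt{v_i}-\sqrt{\tilde v_i})^2\le\nt{\hb-\tilde\hb}^2=O(\kappa k).
\end{equation}
Here $\tilde v$ denotes the cell averages of $\tilde h_i^2$, and the first inequality is the triangle inequality on each cell.

Pick an index uniformly from $\Omega'$, $U$ and $N$ dummy indices. Let $X$ equal $s_i$ on $\Omega'$, $h_i$ on $U$, and $0$ on the dummies. Let $W$ be the cell of the index, where $U$ and the dummies together form one extra cell. By (\ref{eq:sizes}), $X$ is nonzero on at most $(1+5\kappa)k$ indices.

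Definition (\ref{eq:star}) supplies an angle for each $N$. Let $N\to\infty$ along a subsequence on which these angles converge to some $\theta$. The extra cell has mean $O(1/N)$ and variance $(\nt{\hb_U}^2+o(1))/N$. In the limit we obtain, for every $\tau>0$,
\begin{equation}\label{eq:F}
F_1+F_2\le2(1+5\kappa)k\tau^2+\sigma_*^2\nt{\tilde\hb}^2,
\end{equation}
where
\begin{align*}
F_1&=\sum_{i\in\Omega'}\E\min\big((\tilde h_i\cos\theta+\sqrt{\tilde v_i}\,G\sin\theta)^2,\tau^2\big),\\
F_2&=\sum_{i\in U}\min(h_i^2\cos^2\theta,\tau^2)+\nt{\hb_U}^2\sin^2\theta .
\end{align*}

{\em Step 4: a nearly sparse vector in $K$.} Let $\gb\sim\mathcal N(0,\Sigma)$ and $\zb=\hb\cos\theta+\gb\sin\theta$. Then $\zb\in K$ and $\E\nt{\zb}^2=k$. Each $z_i$ has the law of $h_i\cos\theta+\sqrt{\Sigma_{ii}}\,G\sin\theta$. By (\ref{eq:match}), (\ref{eq:close}) and the Lipschitz property of $\sqrt{\Phi_\tau}$, the indices in $\Omega'$ contribute at most $F_1+O(\sqrt\kappa\,k)$ to $\E\Phi_\tau(\zb)$.

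For the other indices we use
\[
\E\min(z_i^2,\tau^2)\le\min(h_i^2\cos^2\theta,\tau^2)+\Sigma_{ii}\sin^2\theta .
\]
Since $\operatorname{tr}\Sigma=\nt{\hb}^2$, (\ref{eq:small}) and (\ref{eq:match}) give $\sum_{i\notin\Omega'}\Sigma_{ii}\le\nt{\hb_U}^2+O(\kappa k)$. So these indices contribute at most $F_2+O(\kappa k)$.

By (\ref{eq:F}), Lemma~\ref{lem:gauss} applies with $\Lambda=\sigma_*^2+O(\sqrt\kappa)$. It gives a nonzero $\zb\in K$ with $\tail(\zb)^2\le(\sigma_*^2+O(\sqrt\kappa))\nt{\zb}^2$. For small $\kappa$, this contradicts (\ref{eq:spread}).
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a)]
Normalize $\|\Ab\|=1$ and put $\zeta=(\sigma-\sigma_*)/2$. Let $K$ be spanned by the eigenvectors of $\Ab^T\Ab$ with eigenvalue at most $\zeta^2$. For a unit vector $\zb\in K$, let $\pb$ retain its $2k$ largest entries. Then
\begin{align*}
\sigma\nt{\pb}\le\nt{\Ab\pb}&\le\big\|\pb-\nt{\pb}^2\zb\big\|+\zeta\nt{\pb}^2\\
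&\le\nt{\pb}\,(\tail(\zb)+\zeta).
\end{align*}
So (\ref{eq:spread}) holds with $\sigma'=\sigma-\zeta>\sigma_*$. Take $\eta$ from Lemma~\ref{lem:dir}. We verify the hypothesis of Lemma~\ref{lem:half} with $C_0=40/(\eta\zeta)$.

Inverting $\Ab$ on $K^\perp$ by least squares gives the component of $\sbb_0$ in $K^\perp$ to within $\eps/\zeta$. Replace the component of $\cb$ in $K^\perp$ by this estimate, and write $\hb=\Pi(\sbb_0-\cb)$. Then
\begin{equation}\label{eq:off}
\nt{\sbb_0-\cb-\hb}\le\eta R/40,
\end{equation}
and this persists when $\cb$ moves parallel to $K$. Initially $\nt{\hb}\le2R/\sigma$, by Theorem~\ref{th:BJ}.

Suppose that $\nt{\hb}\ge R/20$. One of the boundedly many numbers $\omega=(1+\eta/2)^jR/20\le2R/\sigma$, $j\ge0$, satisfies $\omega\le\nt{\hb}\le(1+\eta/2)\omega$. By (\ref{eq:off}), Lemma~\ref{lem:dir} applies to $\sqrt k\,\cb/\omega$, $\sqrt k\,\sbb_0/\omega$ and $\sqrt k\,\hb/\nt{\hb}$. It lists some $\ub$ with $|\ip{\ub}{\hb}|>\eta\nt{\hb}$. One of the moves $\cb\mapsto\cb\pm\eta\omega\Pi\ub$ then reduces $\nt{\hb}^2$ by at least
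\[
2\eta^2\omega\nt{\hb}-\eta^2\omega^2\ge\eta^2\nt{\hb}^2/2 .
\]
Try all choices of $\omega$, $\ub$ and sign, to depth $\lceil4\eta^{-2}\ln(40/\sigma)\rceil$. This visits a bounded number of points. One of them has $\nt{\hb}\le R/20$, and by (\ref{eq:off}) it is within $R/12$ of $\sbb_0$.
\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(b)]
For the upper bound take $\sin^2\theta=1/8$. Condition on $W$, and let $p=\Pr(X\ne0)$ and $\mu=\E X$ under this conditioning. It suffices to show that, for all $\tau$,
\begin{equation}\label{eq:cell}
\E\min(Z_\theta^2,\tau^2)\le2p\tau^2+V/8 .
\end{equation}
This is clear if $V=0$ or $p\ge1/2$. Otherwise put $q=p/(1-p)\in(0,1)$. The Cauchy--Schwarz inequality gives $\mu^2\le p(V+\mu^2)$, that is, $\mu^2\le qV$.

Given $X=0$, the variable $Z_\theta^2$ therefore has the law of $(V/8)(a+G)^2$ with $0\le a\le\sqrt{7q}$. As $|a+G|$ increases stochastically with $a$, we may take $a=\sqrt{7q}$. Define $t$ by $\Pr(G>t)=q$, and let $I(q)=\E[G;G>t]$, which is the Gaussian density at $t$. Bound the minimum in (\ref{eq:cell}) by $\tau^2$ when $X\ne0$ or $G>t$, an event of probability $2p$. It remains to show that $\E[(a+G)^2;G\le t]\le1+q$. By Jensen's inequality, the left side is at most $1+7q-q(a+I(q)/q)^2$. So it is enough that
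\begin{equation}\label{eq:iso}
I(q)\ge\sqrt6\,q-\sqrt7\,q^{3/2}.
\end{equation}

Since $I'(q)=t$, the function $I$ is concave. Its five chords between $t=\infty,\,2.1,\,1.5,\,1,\,0,\,-\infty$ lie respectively above the lines $\alpha q+\beta$ given by
\[
\begin{array}{c|ccccc}
\alpha&2.46&1.74&1.22&0.459&-0.8\\ \hline
\beta&0&0.012&0.047&0.169&0.79
\end{array}
\]
Each pair satisfies $\beta\ge\frac4{189}(\sqrt6-\alpha)_+^3$, which is the condition for the line to dominate the right side of (\ref{eq:iso}) on $q\ge0$. Hence $\sigma_*^2\le1/8$.

For the lower bound, let $W$ be constant and let $X$ be a Bernoulli variable with parameter $1/8$, scaled to have $V=1$. Then $|H|\ge1/\sqrt7$, so $Z_\theta^2\ge\frac17\cos^2\theta$ with probability at least $1/2$. Thus $L(Z_\theta,\frac14)\ge\frac1{28}\cos^2\theta$. Also, the density of $Z_\theta$ is at most $1/(\sqrt{2\pi}|\sin\theta|)$, which gives $L(Z_\theta,\frac14)\ge\frac\pi6(\frac34)^3\sin^2\theta\ge\frac15\sin^2\theta$. The larger of these two bounds is at least $1/33$.
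\end{IEEEproof}
\medskip

{\bf Remark 3.\ } A rough numerical evaluation suggests $\sigma_*\approx0.32$, against $\sqrt2-1\approx0.414$. We have not certified this value, and we do not use it.

\section{A converse theorem}\label{sec:converse}
We now show that the obstruction described by (\ref{eq:star}) is realized by actual dictionaries. We reduce from non-Gaussian component analysis \cite{Blan}, with each sample carrying one of finitely many labels.

Fix a scalar model and a noise level $0<\nu<1$. Let $d=\lceil m/\ln m\rceil$, and let $(X_i,W_i,G_i)$, $i\le m$, be independent copies of $(X,W,G)$. Put
\[
\xi_i=\sqrt{1-\nu^2}\,H_i/\sqrt{V_i}+\nu G_i,
\]
or $\xi_i=G_i$ if $V_i=0$. Given $W_i$, this has mean $0$ and variance $1$. We observe the labels $W_i$ and vectors $\yb_i\in\R^d$, drawn in one of two ways:
\begin{itemize}
\item {\em Null:} the $\yb_i$ are independent standard Gaussian vectors.
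\item {\em Planted:} the same, except that the component of $\yb_i$ along one hidden, uniformly random unit vector $\ub$ is replaced by $\xi_i$.
\end{itemize}

\medskip
{\bf Hypothesis H.\ } {\em For every scalar model and every fixed $\nu$, no polynomial-time test distinguishes the two cases with error probability tending to zero.}

\medskip
\begin{theorem}[Hardness below $\sigma_*$]\label{th:converse}\em
Assume Hypothesis~H, and let $0<\sigma<\sigma_*$. Then there is no efficient decoder for the class with stability ratio at least $\sigma$, even if $\Ab$ is required to have orthonormal rows.
\end{theorem}
\medskip

{\bf Remark.\ } Hypothesis H is unproved. It concerns only about $d\ln d$ samples, while the known efficient methods need at least about $d^{3/2}$ when two moments match. Lower bounds for restricted classes of algorithms are given in \cite{DKS,MW}. The lattice attack of \cite{ZSWB} needs essentially noiseless data, whereas $\nu$ is fixed.

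\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:converse}]
Choose a scalar model with $\E V=1$ and $\min_\theta L(Z_\theta,2p)>\sigma^2$, where $p=\Pr(X\ne0)$. Let $K$ be the column space of the matrix with rows $\sqrt{V_i}\,\yb_i^T$, and let the rows of $\Ab$ be an orthonormal basis of $K^\perp$. Put
\[
c_i=\E[X_i|W_i],\qquad\xb=\Ab\cb,\qquad k=\lceil pm+m^{2/3}\rceil .
\]
All of these are computable from the observations. Let $\sbb_0=(X_i)$ and $\hb=(H_i)=\sbb_0-\cb$. The statements below hold with probability tending to one. In particular, $\sbb_0$ is $k$-sparse.

In both cases, $K$ lies in the column space $K^+$ of a matrix ${\bf B}$ with rows $(H_i,\sqrt{V_i}\,\gb_i^T)$, where the $\gb_i$ are standard Gaussian vectors in $\R^d$, independent of each other and of the $(X_i,W_i)$. In the planted case, $\gb_i$ consists of $G_i$ and the coordinates of $\yb_i$ orthogonal to $\ub$. These rows are independent, isotropic and sub-Gaussian, and $d=o(m)$. So all singular values of ${\bf B}$ are $(1+o(1))\sqrt m$ \cite[Theorem 4.6.1]{Ver}.

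For a fixed unit vector $\ab$, the entries of ${\bf B}\ab$ are independent copies of some $Z_\theta$. Take $\tau$ attaining $L(Z_\theta,2p)$, and note that $\tau^2\le1/(2p)$. For fixed $\kappa>0$, (\ref{eq:tail}) and Hoeffding's inequality give
\[
\tail({\bf B}\ab)^2\ge m\,(L(Z_\theta,2p)-\kappa),
\]
except with probability exponentially small in $m$. A $\kappa$-net of the sphere has $e^{o(m)}$ points, and $\tail$ is $1$-Lipschitz. Taking $\kappa$ small, we get $\tail(\zb)\ge\sigma\nt{\zb}$ on all of $K^+$. This says that the angle between $K^+$ and any $2k$-sparse vector has sine at least $\sigma$. Hence
\begin{equation}\label{eq:angle}
\nt{\Ab\fb}\ge\operatorname{dist}(\fb,K^+)\ge\sigma\nt{\fb}\qquad(\|\fb\|_0\le2k),
\end{equation}
and $(\Ab,k)$ belongs to the class.

In the planted case, $K$ contains the vector with entries $\sqrt{V_i}\,\xi_i$. For small $\nu$, this gives $\nt{\xb-\Ab\sbb_0}=\nt{\Ab\hb}\le2\nu\sqrt m$. An efficient decoder with $J=m$ then returns a $k$-sparse vector of residual at most $C'\nu\sqrt m$, where $C'$ does not depend on $\nu$.

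In the null case, $K$ is spanned by the last $d$ columns of ${\bf B}$, so $\nt{\Ab\hb}\ge(1-o(1))\sqrt m$. Let $\hat\sbb$ be any $k$-sparse vector, with residual $R$. Then $\hat\sbb-\sbb_0=(\hat\sbb-\cb)-\hb$ is within $R$ of $K^+$, so (\ref{eq:angle}) gives $\nt{\hat\sbb-\sbb_0}\le R/\sigma$. Thus $\nt{\Ab\hb}\le R+R/\sigma$, and $R\ge\sigma\sqrt m/3$.

For $\nu<\sigma/(3C')$, the residual of the decoder distinguishes the two cases, contrary to Hypothesis H.
\end{IEEEproof}

\section{A theorem for dictionaries of arbitrary norm}\label{sec:rip}
Highly redundant dictionaries have a small stability ratio even when $\delta_{2k}$ is small, so Theorem~\ref{th:main} does not cover them. For these we do not determine the exact threshold, but we show that it is not $1/\sqrt2$.

\medskip
\begin{theorem}[Beyond $1/\sqrt2$]\label{th:rip}\em
There are an absolute constant $\delta_0>1/\sqrt2$ and a deterministic efficient decoder for the class of all $(\Ab,k)$ with $\delta_{2k}\le\delta_0$.
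\end{theorem}
\medskip

{\bf Remark.\ } Near the barrier, $\ell^1$ minimization can fail in essentially one way. A smoothed convex program then reveals where the error lies, and the least singular vectors of the corresponding atoms reveal the error itself. The proof is a limiting argument, and gives no numerical value of $\delta_0$.
\medskip

Let $\rho=1+\sqrt2$. After rescaling $\Ab$, the hypothesis reads
\begin{equation}\label{eq:rip}
\nt{\zb}^2\le\nt{\Ab\zb}^2\le\gamma\nt{\zb}^2\qquad(\|\zb\|_0\le2k),
\end{equation}
where $\delta_{2k}=1/\sqrt2$ corresponds to $\gamma=\rho^2<6$. We assume $\gamma\le6$. The squared column norms $\beta_i$ lie in $[1,\gamma]$. Cutting an arbitrary $\fb$ into blocks of $k$ entries, in order of decreasing magnitude, gives the usual bounds
\begin{align}
\nt{\Ab\fb}&\le\tfrac52\big(\nt{\fb}+\no{\fb}/\sqrt k\big),\label{eq:up}\\
\nt{\fb}&\le\nt{\Ab\fb}+6\no{\fb}/\sqrt k.\label{eq:down}
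\end{align}
If $\fb$ has $N>2k$ nonzero entries, average (\ref{eq:rip}) over its restrictions to $2k$ of them. This gives (\ref{eq:rip}) for $\fb$ with the off-diagonal part of $\nt{\Ab\fb}^2$ multiplied by $(2k-1)/(N-1)$. Hence both inequalities in (\ref{eq:rip}) hold for $\fb$ up to an additive error of
\begin{equation}\label{eq:extend}
\gamma\,\frac{N-2k}{2k-1}\,\nt{\fb}^2 .
\end{equation}

\medskip
\begin{lemma}\label{lem:rigid}\em
Consider a sequence of instances of (\ref{eq:rip}) with $k\to\infty$ and $\gamma\to\rho^2$. Suppose that $|S|\le k$, $\no{\hb_S}=k$, $\no{\hb_{S^c}}\le k+o(k)$ and $\nt{\Ab\hb}^2=o(k)$. Then $\no{\hb_{S^c}}=k+o(k)$, and
\[
\sum_i(|h_i|-1)_+^2=o(k),\qquad\sum_{|h_i|<0.3}|h_i|=o(k).
\]
\end{lemma}
\medskip

\begin{IEEEproof}
Call a random vector $\ab$ {\em admissible} if its entries are independent, $\E\|\ab\|_0\le2k+o(k)$, and $\E\nt{\ab}^2=O(k)$. For such a vector, both
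\begin{align*}
\Delta^+(\ab)&=\rho^2\E\nt{\ab}^2-\E\nt{\Ab\ab}^2,\\
\Delta^-(\ab)&=\E\nt{\Ab\ab}^2-\E\nt{\ab}^2
\end{align*}
are at least $-o(k)$. This follows from (\ref{eq:extend}): with $N=\|\ab\|_0$, independence gives $\E[a_i^2(N-2k)_+]\le\E a_i^2\cdot\E(N+1-2k)_+$, and the last factor is $o(k)$.

{\em Step 1: near equality.} Write $\hb=\pb-\wb$, where $\pb$ retains the $k$ largest entries, and put $\nu=\no{\pb}/k\ge1$. Then $\|\wb\|_\infty\le\nu$ and $\no{\wb}\le(2-\nu)k+o(k)$. Also $\nt{\pb}^2=O(k)$ by (\ref{eq:down}). Independently for each $i$, let $u_i=\nu\operatorname{sign}(w_i)$ with probability $|w_i|/\nu$, and $u_i=0$ otherwise. Then $\E\ub=\wb$, and
\begin{equation}\label{eq:XU}
\E\nt{\ub}^2=\nu\no{\wb}\le k+o(k),\qquad\nt{\pb}^2\ge\nu^2k .
\end{equation}
The vectors $\ab=\pb+\rho\ub$ and $\bb=\rho\pb-\ub$ are admissible. Using $\rho^2=2\rho+1$, we find
\begin{align*}
\Delta^+(\ab)+\rho^2\Delta^-(\bb)={}&\rho^2(\rho^2-1)\big(\E\nt{\ub}^2-\nt{\pb}^2\big)\\
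&+(\rho^4-1)\ip{\Ab\pb}{\Ab\hb}.
\end{align*}
The last term is $o(k)$. So (\ref{eq:XU}) forces $\Delta^+(\ab)$ and $\Delta^-(\bb)$ to be $o(k)$, forces $\nu\to1$, and forces $\nt{\pb}^2$ and $\no{\wb}$ to be $k+o(k)$. In particular, the sum of $(|h_i|-1)^2$ over the $k$ largest entries is $o(k)$. The first two conclusions follow.

{\em Step 2: small entries have short atoms.} Let $T=\{i:0<|w_i|<0.3\}$. If the last conclusion fails, then $\no{\wb_T}/k\to t>0$ along a subsequence. For every fixed $\lambda$, the vectors $\ab+\lambda\ub_T$ and $\bb+\lambda\ub_T$ are admissible. The terms linear in $\lambda$ in $\Delta^+(\ab+\lambda\ub_T)$ and $\Delta^-(\bb+\lambda\ub_T)$ must therefore be $o(k)$. That is,
\begin{align*}
\E\ip{\Ab\ab}{\Ab\ub_T}&=\rho^3tk+o(k),\\
\E\ip{\Ab\bb}{\Ab\ub_T}&=-tk+o(k).
\end{align*}
Since $(1+\rho^2)(\ub-\pb)=(\rho-1)\ab-(\rho+1)\bb$, we get
\[
\E\ip{\Ab(\ub-\pb)}{\Ab\ub_T}=(2+\sqrt2)\,tk+o(k).
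\]
But $\ub-\pb=(\ub-\wb)-\hb$, so the left side is $\sum_T\beta_i\operatorname{Var}u_i+o(k)$. On $T$ we have $\operatorname{Var}u_i=|w_i|(\nu-|w_i|)\ge0.7|w_i|$. Hence, eventually,
\begin{equation}\label{eq:short}
\textstyle\sum_{T}\beta_i|w_i|\le4.9\,tk .
\end{equation}

{\em Step 3: moving the sparsity.} Among vectors with independent entries and a given mean, $\Delta^+(\ab)$ equals a constant plus $\sum_i(\rho^2-\beta_i)\E a_i^2$. Fix a small $\lambda>0$ and modify $\ab$ in two ways. On $T$, multiply the probabilities by $1+\lambda$ and divide the values by $1+\lambda$. Keep each entry of $\pb$ only with probability $1-\lambda t$, and divide it by $1-\lambda t$.

The new vector $\ab'$ is admissible and has the same mean. By (\ref{eq:short}) and $\beta_i\ge1$,
\[
\frac{\Delta^+(\ab')}{k}\le\frac{(\rho^2-1)\lambda t}{1-\lambda t}-\frac{\rho^2(\rho^2-4.9)\lambda t}{1+\lambda}+o(1).
\]
Since $\rho^2-1=\rho^2(\rho^2-5)$, the right side has a negative limit for small $\lambda$. This is a contradiction.
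\end{IEEEproof}
\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{th:rip}]
Let $\gamma=\rho^2+\eta$ with $\eta>0$ small. If $k<1/\eta$, least squares over all supports is an efficient decoder by Theorem~\ref{th:BJ}. So assume $k\ge1/\eta$. We verify the hypothesis of Lemma~\ref{lem:half} with $C_0=1/\eta$. Below, $o(\cdot)$ refers to $\eta\to0$. It is uniform over instances, because Lemma~\ref{lem:rigid} holds for every sequence.

Rescale the vectors so that $R=\sqrt k$. Then $\no{\sbb_0-\cb}\le2k$ by Theorem~\ref{th:BJ}. By trying $O(1/\eta)$ values, we may suppose that we know a number $M$ with $0\le M-\no{\sbb_0}\le\eta k$. Let $\tau_0=10^{-3}$, and let $\phi$ be the Huber function whose derivative is $t/\tau_0$ clipped to $[-1,1]$. Let $\zb$ minimize $\sum_i\phi(z_i)$ subject to
\[
\nt{\xb-\Ab\zb}\le\eta\sqrt k,\quad\no{\zb}\le M,\quad\no{\zb-\cb}\le2k .
\]
The vector $\sbb_0$ is feasible. So, with $S$ its support, $\hb=\sbb_0-\zb$ satisfies $\nt{\Ab\hb}\le2\eta\sqrt k$, $\no{\hb}\le4k$, $\no{\hb_{S^c}}\le\no{\hb_S}+\eta k$, and
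\begin{equation}\label{eq:opt}
\textstyle\sum_i\phi'(z_i)h_i\ge0 .
\end{equation}
Put $\mu=\no{\hb_S}/k\le4$. If $\mu\le4\tau_0$, then (\ref{eq:down}) gives $\nt{\hb}\le R/12$, and it is enough to list $\zb$.

Otherwise, Lemma~\ref{lem:rigid} applies to $\hb/\mu$. Off $S$ we have $h_i=-z_i$, and $\tau_0<0.3\mu$. So the indices off $S$ contribute $-\no{\hb_S}+o(k)$ to (\ref{eq:opt}). It follows that
\[
\textstyle\sum_{i\in S}(1-|\phi'(z_i)|)\,|h_i|=o(k).
\]
Let $\Omega=\{i:|z_i|\ge\tau_0/2\}$, a set known to the decoder. The last estimate and Lemma~\ref{lem:rigid} give $\no{\hb_{\Omega^c}}=o(k)$, and then $\nt{\hb_{\Omega^c}}^2=o(k)$. By (\ref{eq:up}), $\nt{\Ab\hb_\Omega}^2=o(k)$. Moreover, all but $o(k)$ indices in $\Omega\setminus S$ have $|h_i|\ge0.3\mu$. Hence
\[
|\Omega|\le k+k/0.3+o(k)\le4.4k .
\]

Let $K\subset\R^\Omega$ be spanned by the eigenvectors of $\Ab_\Omega^T\Ab_\Omega$ with eigenvalue at most $1/400$. Then $\hb$ is within $o(\sqrt k)$ of $K$. We claim that $r=\dim K$ is at most an absolute constant $r_0$.

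Let $\gb$ be a centered isotropic Gaussian vector in $K$ with $\E\nt{\gb}^2=k$. As $\Pr(|G|\le\frac34)>\frac6{11}$ and the density of $|G|$ is decreasing, $L(G,\frac5{11})\le\frac6{11}\cdot\frac13(\frac34)^2<0.103$. Therefore
\[
\E\Phi_\tau(\gb)\le\tfrac5{11}|\Omega|\tau^2+0.103k\le2k\tau^2+0.103k .
\]
If $r$ is large, Lemma~\ref{lem:gauss} gives a unit vector $\fb\in K$ with $\tail(\fb)^2\le0.11$. Outside its $2k$ largest entries, $\fb$ has at most $2.4k$ nonzero entries. So (\ref{eq:rip}) and (\ref{eq:extend}) give
\[
\nt{\Ab\fb}\ge\sqrt{0.89}-\sqrt{7.1\cdot0.11}>1/20 .
\]
This contradicts $\fb\in K$, and proves the claim.

Finally, $\nt{\hb}\le25R$ by (\ref{eq:down}). Whenever $\dim K\le r_0$, the procedure also lists $\zb+\fb$ for all $\fb$ in an $(R/20)$-net of the ball of radius $25R$ in $K$. This list has bounded length. For $\eta$ small enough, it contains a vector within $R/12$ of $\sbb_0$. Fix such an $\eta$ and set $\delta_0=(\gamma-1)/(\gamma+1)>1/\sqrt2$.
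\end{IEEEproof}

\section{Conclusion}
A sparse representation is stable as soon as its stability ratio is positive, while $\ell^1$ minimization is guaranteed to find it only above $\sqrt2-1$. We have shown that polynomial-time recovery continues down to the strictly smaller constant $\sigma_*$ and, under Hypothesis H, stops exactly there. We have also shown that efficient algorithms can pass $\delta_{2k}=1/\sqrt2$. Thus the search for methods other than $\ell^1$ minimization, advocated in \cite{BJ}, is justified even in the worst case. It remains open to find the exact threshold for $\delta_{2k}$, and to reach $\sigma_*$ with a practical algorithm.

\end{document}
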